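# Frame Bounds of Random Convnets: An Extreme-Value Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a convolutional layer at initialization is governed by its optimal frame bounds $A$ and $B$. We determine their joint asymptotic distribution for strided multi-channel layers with 1D complex Gaussian kernels. One explicit formula holds whenever the fan-in tends to infinity, with no restriction on the relative growth of channels, stride and kernel size. The two bounds are asymptotically independent. The upper one has Gumbel fluctuations, and the lower one has Gumbel or Weibull fluctuations, depending on the redundancy. A square layer with $N$ channels and a short kernel has $B/A$ of order $N^3$, against $N^2$ for a dense layer. For real Gaussian kernels, we prove the corresponding law for oversampled layers of fixed width. For wide layers with real Gaussian or uniform kernels, we find the limits of $A$ and $B$. This proves a logarithmic scaling law between the number and the length of the filters.

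## 1. Introduction

The linear part $\Theta$ of a strided convolutional layer is a filterbank. Its stability is measured by the optimal constants in

$$A\|x\|^2\le\|\Theta x\|^2\le B\|x\|^2. \tag{1}$$

The upper bound controls how much perturbations and gradients are amplified, and the lower bound controls how well the input can be recovered. Since training starts from random kernels, both are random variables.

Haider, Lostanlen, Ehler, Holighaus and Balazs [1] estimate $A$ and $B$ through the aliasing terms of the filterbank. They compute the mean and variance of these terms for random kernels and ask for the statistics of the frame bounds themselves. For layers without stride, the earlier article [2] studies $\mathbb EA$ and $\mathbb EB$ through chi-squared order statistics. It proposes, from heuristics and simulations, that $B/A$ is preserved when the number of filters grows like the logarithm of their length. Daniely and Mehalel [3] bound the singular values of a random layer by constants when the channel numbers differ by a large factor.

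Limit laws are available in scalar cases: for circulant matrices [4], and for the minimum modulus of one random trigonometric polynomial, by Yakir and Zeitouni [5] and Cook and Nguyen [6]. The closest matrix-valued result we know is due to Bao and Cipolloni [7]. They maximize an extreme eigenvalue over a circle in a different model, the numerical radius, and find the first two terms of its location.

Our approach is to treat frequency as time. Consider a layer with $M$ output channels, $C_{\rm in}$ input channels, stride $d$ and kernel size $dK$, and put $N=C_{\rm in}d$. At each frequency the layer acts as an $M\times N$ Gaussian matrix, whose singular values have a classical density $\rho$. As the frequency runs around the circle, the expected number of upcrossings of a level $s$ is $\Lambda(s)=\sqrt{\pi(K^2-1)/12}\,\rho(s)$. Our main result, Theorem 4.5, says that for $s$ in the lower tail of $\rho$ and $s'$ in its upper tail,

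$$\mathbb P\big(\sqrt{MA}\ge s,\ \sqrt{MB}\le s'\big)=e^{-\Lambda(s)-\Lambda(s')}+o(1)\qquad\text{as }NK\to\infty. \tag{2}$$

This covers wide layers with two or three taps, narrow layers with very long kernels, and all regimes in between. For $M=N=1$, it contains the complex Gaussian theorem of [5].

Classical Poisson limits for crossings [8] need correlations that decay. A short kernel provides no such decay: for $K=2$, two frequencies determine the whole layer. Here independence has to come from the singular vectors. We show that the events in (2) are sensitive to a very small noise, and that their smoothed indicators on different arcs have almost orthogonal gradients. Gaussian interpolation then turns these two properties into independence. A small auxiliary noise is also used in [5], and the link between noise sensitivity and overlaps is a theme of [9].

Section 2 introduces the model. Section 3 analyzes an extreme singular value at one frequency. Section 4 proves (2) and derives its consequences. Section 5 treats real kernels, and Section 6 discusses what remains open.

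## 2. Random Filterbanks and Ginibre Matrices

### 2.1 Setting and notation

The layer maps $(x_i)_{i\le C_{\rm in}}$, with $x_i\in\ell^2(\mathbb Z)$, to $\big(\sum_i(x_i*w_{i,j})\!\downarrow_d\big)_{j\le M}$. The kernel size is $L_K=dK$ with an integer $K\ge2$. We set

$$N=C_{\rm in}d,\qquad \nu=M-N,$$

and assume $\nu\ge0$, which is necessary for $A>0$. Thus $NK=C_{\rm in}L_K$ is the fan-in. The weights are i.i.d. and centered with variance $1/(MK)$, so that $\mathbb E\,\Theta^*\Theta=I$. Until Section 5 they are circularly symmetric complex Gaussians.

A *Ginibre matrix* has i.i.d. standard complex Gaussian entries. We write $\mathbb T=\mathbb R/\mathbb Z$, and $c,C$ denote positive constants that may change from line to line.

### 2.2 The polyphase process

Define $M\times N$ matrices by $W_k[j,(i,a)]=\sqrt{MK}\,w_{i,j}[dk+a]$ for $0\le a<d$, and let

$$H(t)=K^{-1/2}\sum_{k=0}^{K-1}W_k\,e^{-2\pi i(k-\frac{K-1}2)t}. \tag{3}$$

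Since $H(t+1)=\pm H(t)$, the singular values of $H$ are functions on $\mathbb T$.

**Lemma 2.1.** *We have $\sqrt{MA}=\min_t s_{\min}(H(t))$ and $\sqrt{MB}=\max_t s_{\max}(H(t))$.*

*Proof.* The rearrangement $\mathbf x[n]=(x_i[dn-a])_{i,a}$ is unitary, and $\Theta x[n]=(MK)^{-1/2}\sum_kW_k\mathbf x[n-k]$. Now take the Fourier transform. ∎

For periodic signals of length $L$, the extremes are taken over $L/d$ equispaced frequencies. Hence $A$ and $B$ are the best bounds that hold for all signal lengths.

The entries of $H$ are independent stationary processes with covariance $r(t)=\sin(\pi Kt)/(K\sin\pi t)$. Put

$$\sigma=\sqrt{-r''(0)}=\pi\sqrt{(K^2-1)/3},$$

and let a dot denote $\sigma^{-1}d/dt$. Since $r$ is real and even, $H(t)$, $\dot H(t)$ and $\ddot H(t)+H(t)$ are independent. The first two are Ginibre, and the third is a bounded multiple of a Ginibre matrix. Moreover,

$$r(t)^{-2}-1\ge c\,\sigma^2t^2\qquad(|t|\le\tfrac12). \tag{4}$$

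For $K|t|\ge1$, this follows from $|r(t)|\le1/(2K|t|)$. For $K|t|\le1$, write $r(t)\ge0$ as an average of cosines and use $\cos x\le1-2x^2/\pi^2$ on $[-\pi,\pi]$.

The matrices with a repeated or zero singular value form a semialgebraic set of real codimension at least two. The curve $H$ almost surely avoids this set, so its singular values are real analytic. A singular value $s$ with left and right singular vectors $u,v$ has velocity $\dot s=\operatorname{Re}u^*\dot Hv$. This velocity is $\mathcal N(0,\frac12)$ and independent of $H(t)$.

### 2.3 Laguerre functions

Consider the orthonormal basis of $L^2(0,\infty)$ given by

$$\psi_k(s)=(-1)^k\sqrt{\tfrac{2\,k!}{(k+\nu)!}}\;s^{\nu+1/2}e^{-s^2/2}L_k^{\nu}(s^2),\qquad k\ge0.$$

The singular values of a Ginibre matrix have joint density proportional to $\Psi^2$, where $\Psi=\det[\psi_k(s_i)]_{0\le k<N,\,1\le i\le N}$. They form a determinantal process with intensity $\rho=\sum_{k<N}\psi_k^2$. We use three standard consequences [11, 12].

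* The two-point intensity is at most $\rho(s)\rho(s')$.
* The number of points in a set is a sum of independent Bernoulli variables.
* Given a point at $s$, the other points $s_j$ are determinantal with a projection kernel. In particular, $\operatorname{Var}\sum_jf(s_j)\le\mathbb E\sum_jf(s_j)^2$ under this conditioning.

Define

$$\Lambda(s)=\frac{\sigma\rho(s)}{2\sqrt\pi}=\sqrt{\frac{\pi(K^2-1)}{12}}\;\sum_{k<N}\psi_k(s)^2. \tag{5}$$

Rice's formula gives a non-asymptotic bound for every architecture.

**Proposition 2.2.** *For every arc $I\subseteq\mathbb T$ and every $s>0$,*

$$\mathbb P\big(\max_Is_{\max}>s\big)\le|I|\Lambda(s)+\int_s^\infty\rho,\qquad \mathbb P\big(\min_Is_{\min}<s\big)\le|I|\Lambda(s)+\int_0^s\rho .$$

*Proof.* Either the extreme singular value starts beyond $s$, or it crosses $s$ in the outward direction. Its density is at most $\rho$, and $\mathbb E\dot s_+=1/(2\sqrt\pi)$. By the area formula, the expected number of such crossings is at most $|I|\Lambda(s)$ for almost every $s$. One-sided continuity gives the bounds for all $s$. ∎

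For two frequencies we use the following identity, which is a form of the extended Laguerre kernel [13].

**Lemma 2.3.** *Let $H_2=rH_1+\sqrt{1-r^2}\,G$ with independent Ginibre matrices $H_1,G$ and $r\in[-1,1]$. For bounded real functions $f,g$,*

$$\operatorname{Cov}\Big(\sum_if(s_i(H_1)),\sum_ig(s_i(H_2))\Big)=\sum_{j<N\le k}r^{2(k-j)}\langle\psi_j,f\psi_k\rangle\langle\psi_j,g\psi_k\rangle .$$

*Proof.* For a set $S$ of $N$ indices, let $\Psi_S=\det[\psi_k(s_i)]_{k\in S}$. The ratios $\Psi_S/\Psi$ are an orthonormal basis for the square-integrable functions of the singular values. Each is a symmetric polynomial in the $s_i^2$ of degree $n=\sum_{k\in S}k-\binom N2$, and those of degree less than $n$ span all symmetric polynomials of degree less than $n$.

Take a polynomial of degree less than $2n$ in the real and imaginary parts of the entries. Its average over left and right unitary multiplication lies in that span. Hence $\Psi_S/\Psi$ belongs to the Wiener chaos of order $2n$, and Mehler's formula multiplies it by $r^{2n}$.

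Finally, the nonconstant coefficients of $\sum_if(s_i)$ occur only when $S$ arises from $\{0,\dots,N-1\}$ by replacing one $j$ with some $k\ge N$. They equal $\pm\langle\psi_j,f\psi_k\rangle$, with a sign that does not depend on $f$. ∎

## 3. Instability at a Single Frequency

### 3.1 The tails of the density

Tail asymptotics of $\rho$ are known in several regimes, see for example [14]. We need estimates that are uniform in $M$ and $N$, and derive them from the Laguerre equation

$$\psi_k''=(Q+\mu_k)\psi_k,\qquad \mu_k=4(N-k)-2, \tag{6}$$

where

$$Q(s)=s^2+\frac{\nu^2-\frac14}{s^2}-2(M+N)=\frac{(s^2-x_+)(s^2-x_-)}{s^2},\qquad x_\pm=M+N\pm\sqrt{4MN+\tfrac14}.$$

Let $\mathcal H=-d^2/ds^2+Q$ be the self-adjoint operator with eigenbasis $(\psi_k)$. Its negative spectral projection $\Pi$ has range $\operatorname{span}\{\psi_k:k<N\}$.

With $a_k=2k+\nu+1$ and $b_k=\sqrt{k(k+\nu)}$, the classical recurrences [15] read

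$$s^2\psi_k=b_{k+1}\psi_{k+1}+a_k\psi_k+b_k\psi_{k-1},\qquad s\psi_k'+\tfrac12\psi_k=b_k\psi_{k-1}-b_{k+1}\psi_{k+1}. \tag{7}$$

The *upper tail* is $(s_+,\infty)$ with edge $s_+=\sqrt{x_+}$. For $\nu\ge1$, the *lower tail* is $(0,s_-)$ with edge $s_-=\sqrt{x_-}$. Fix one tail. For $s$ in it, let $\delta(s)$ be the distance to the edge and $J(s)$ the part of the tail beyond $s$. Put

$$\ell=|Q'(s_\pm)|^{1/3},\qquad\omega(s)=\min(\delta(s),s)\sqrt{Q(s)},\qquad\Phi(s)=2\Big|\int_{s_\pm}^s\sqrt Q\Big|.$$

The function $Q$ is convex on the tail, so $Q\ge\ell^3\delta$ and $\Phi\ge\frac43(\ell\delta)^{3/2}$. The factorization of $Q$ shows that $Q$ and $\omega$ increase outward and that $|Q'|\le CQ^{3/2}/\omega$. From $\ell^3=2(x_+-x_-)/s_\pm$ we get $cN^{1/2}\le\ell^3\le CN^{3/2}$.

**Lemma 3.1.** *The following holds on either tail.*

1. *The density $\rho$ decreases outward, $|\rho'|\ge2\sqrt Q\rho$, and $\rho\le1/\delta$.*
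2. *Where $\omega$ exceeds an absolute constant, $Q\rho$ decreases outward, and*
$$|\rho'|/\rho=2\sqrt Q\,(1+O(1/\omega)),\qquad\sum_{k<N}(\psi_k'^2-\psi_k\psi_k'')=O(Q\rho/\omega).$$
3. *Consider a sequence of architectures, with $\nu\to\infty$ in the case of the lower tail. For fixed $x>0$, the point $y_x$ with $\delta(y_x)=x/\ell$ satisfies $Q(y_x)\asymp\ell^2$ and $\rho(y_x)\asymp\ell$. If $\ell\delta(s)\to\infty$, then $\omega(s)\to\infty$ and $\log(\ell/\rho(s))\sim\Phi(s)$.*

*Proof.* (1) Suppose $Q+\mu_k>0$ on $J(s)$. There, $\psi_k^2$ is convex and tends to zero at the outer end. Hence it has no zeros and decreases outward. Integrating the derivative of $\psi_k'^2-(Q+\mu_k)\psi_k^2$ gives

$$\psi_k'(s)^2-\psi_k(s)\psi_k''(s)=\int_{J(s)}|Q'|\psi_k^2\ge0. \tag{8}$$

Thus $|\psi_k'/\psi_k|\ge\sqrt{Q+\mu_k}$. Since $\mu_k>0$ for $k<N$, the first two claims follow. Bessel's inequality for the indicator of the interval between the edge and $s$ gives $\delta^2\rho(s)\le\delta$.

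(2) For $a\in\{0,3\}$ and large $\omega$, the outward logarithmic derivative of $s^aQ\rho$ is at most $-\sqrt Q$. Therefore

$$\int_{J(s)}u^aQ(u)^{3/2}\rho(u)\,du\le s^aQ(s)\rho(s). \tag{9}$$

The case $a=0$ and (8) give the second estimate.

For the first, put $e=\sum_{k<N}\mu_k\psi_k^2$ and $c_k=b_k\psi_k\psi_{k-1}$. By (7), $(s\psi_k^2)'=2(c_k-c_{k+1})$ and $c_k+c_{k+1}=(s^2-a_k)\psi_k^2$. Summation by parts yields $(se)'=-4\sum_{k<N}(s^2-a_k)\psi_k^2$. As $a_k=M+N-\mu_k/2$, this means

$$(s^3e)'=-s^2(2Q+sQ')\rho=O(s^3Q^{3/2}\rho/\omega).$$

By (9) with $a=3$, we get $e=O(Q\rho/\omega)$. Finally, Cauchy–Schwarz and (6) give

$$(\rho'/2)^2\le\rho\sum_{k<N}\psi_k'^2=\rho\Big(Q\rho+e+\sum_{k<N}(\psi_k'^2-\psi_k\psi_k'')\Big)=Q\rho^2\,(1+O(1/\omega)).$$

(3) On the lower tail, $(\ell s_-)^3\ge c\nu^2\sqrt{N/M}\ge c\nu^{3/2}\to\infty$. So on either tail, $y_x$ eventually exists and $\omega(y_x)\ge x^{3/2}$. We claim that $Q(y_x)\asymp\ell^2$ and that $\int_{J(y_x)}\rho$ is bounded below. Passing to subsequences leaves two cases.

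Suppose $N$ is bounded. Then $\ell\asymp1$, $s_\pm=\sqrt M+O(1)$ and $Q(y_x)\asymp1$. The norm of the first column lies between $s_{\min}$ and $s_{\max}$, and it falls in $J(y_x)$ with probability bounded below.

Suppose $N\to\infty$. The factorization of $Q$ gives $\ell^{-2}Q(s_\pm\pm z/\ell)\to z$ locally uniformly. After this change of variable, $\ell^{-2}\mathcal H$ converges to the Airy operator $-d^2/dz^2+z$ on its core $C_c^\infty(\mathbb R)$, and hence in the strong resolvent sense. The limit has no eigenvalues, so $\Pi$ converges strongly to the projection with the Airy kernel [16, Section VIII.7]. That projection does not annihilate $L^2(x,x+1)$. Since $\int_J\rho\ge\|\Pi f\|^2$ for every unit vector $f$ supported in $J$, the claim follows.

Part (1) now gives $2\sqrt{Q(y_x)}\int_{J(y_x)}\rho\le\rho(y_x)\le\ell/x$, so $\rho(y_x)\asymp\ell$. If $\ell\delta(s)\to\infty$, then $\omega(s)\to\infty$ by monotonicity. Integrating part (2) from $y_x$ to $s$ gives

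$$\log(\ell/\rho(s))=(1+O(x^{-3/2}))\,\Phi(s)+O_x(1).$$

Here $\Phi(s)\to\infty$, and $x$ can be taken arbitrarily large. ∎

### 3.2 The critical level

From now until the end of Section 4, we fix a sequence of architectures with $NK\to\infty$ and pass to subsequences freely. In particular, $\nu$ is either constant or tends to infinity. If $\nu$ is constant, we call the lower edge *hard*, place it at $0$, and put $J(s)=(0,s)$. All other edges are *soft*.

Fix an edge and $\lambda>0$. Constants may depend on $\lambda$ and, at a hard edge, on $\nu$. We now choose a level $y$ with $\Lambda(y)=\lambda$, and a scale $\kappa$.

At a soft edge, $\Lambda(y_x)\asymp K\ell\to\infty$ for every $x$. Hence the tail eventually contains a unique such $y$, and $\ell\delta(y)\to\infty$. By Lemma 3.1,

$$\omega(y)\to\infty,\qquad\Phi(y)\sim\log(K\ell). \tag{10}$$

Put $\kappa=\sqrt{Q(y)}$. Then $\kappa/\ell\to\infty$, and the monotonicity of $Q\rho$ gives $\kappa^2\le CK\ell^3$.

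At a hard edge, write $\psi_k^2=\frac2{\nu!}\binom{k+\nu}\nu s^{2\nu+1}g_k^2$ with $g_k=e^{-s^2/2}L_k^\nu(s^2)/L_k^\nu(0)$. It is classical that $|g_k|\le1$. For $k<N$ and $Ns^2\to0$, the power series gives $g_k\to1$, $g_k'=O(Ns)$ and $g_k''=O(N)$. In this range $\rho$ is increasing, and

$$\rho(s)\sim\frac2{\nu!}\binom M{\nu+1}s^{2\nu+1}. \tag{11}$$

So there is a level $y$ with $y^{2\nu+1}\asymp K^{-1}N^{-\nu-1}$, which indeed satisfies $Ny^2\to0$. Put $\kappa=1/y$.

In both cases, let $T=\sigma\kappa$. Then $\kappa\to\infty$, $\kappa\ge cN^{1/6}$ and $T\le(NK)^C$. According to the edge, define

$$X(t)=\kappa\big(s_{\max}(H(t))-y\big)\qquad\text{or}\qquad X(t)=\kappa\big(y-s_{\min}(H(t))\big).$$

A prime on $X$ denotes $T^{-1}d/dt$, so that $X'=\pm\dot s$ and $X''=\pm\ddot s/\kappa$. Let $y(x)=y\pm x/\kappa$ be the level at which $X=x$.

**Lemma 3.2.** *For every fixed $R\ge0$, the following holds.*

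1. *Locally uniformly, $\rho(y(x))/\rho(y)$ tends to $e^{-2x}$ at a soft edge, and to $(1-x)^{2\nu+1}$ for $x<1$ at a hard edge. Eventually, $\mathbb P(X\ge-R)\le\int_{J(y(-R))}\rho\le Ce^{CR}/T$.*
2. *$\int_{J(y)}\psi_k^2\le C\kappa^{-2}$ for all $k\le N+\kappa^2/16$.*
3. *The expected number of local minima of $X$ above $-R$ tends to zero.*

*Proof.* (1) At a soft edge, $Q(y(x))\sim\kappa^2$ because $\omega(y)\to\infty$. Now apply Lemma 3.1, parts (1) and (2). At a hard edge, use (11).

(2) At a hard edge, the integral is at most $C(k+1)^\nu y^{2\nu+2}\le Cy^2$.

At a soft edge, let $k_1=\lfloor N+\kappa^2/8\rfloor-1$. For $k\le k_1$ we eventually have $Q+\mu_k\ge\kappa^2/4$ on $J(y(-1))$. The proof of Lemma 3.1(1) shows that $\sum_{k\le k_1}\psi_k(y)^2\le\kappa$, and that each $\psi_k^2$ decays at logarithmic rate at least $\kappa$. Hence

$$\sum_{k\le k_1}\int_{J(y)}\psi_k^2\le1.$$

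It remains to see that the summands increase with $k$. On $J(y)$,

$$(s^2-a_k)^2=a_k^2-\nu^2+s^2(Q+\mu_k)+\tfrac14\ge a_k^2-\nu^2\ge(b_k+b_{k+1})^2,$$

where the last step uses the concavity of $k\mapsto b_k$. Induction in the first recurrence of (7) gives $|\psi_{k+1}|\ge|\psi_k|$.

(3) Let $\mathbb E_s$ denote expectation given a singular value at $s$, and call the other singular values $s_j$. Second-order perturbation theory for $\left(\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right)$ gives

$$\ddot s=-s+\zeta+\frac\Gamma s+\sum_j\Big(\frac{\xi_j}{s-s_j}+\frac{\xi_j'}{s+s_j}\Big). \tag{12}$$

Here $\zeta=\operatorname{Re}u^*(\ddot H+H)v$, and $\xi_j,\xi_j'$ are standard exponential variables. The variable $\Gamma$ has the Gamma distribution with shape $\nu+\frac12$; it collects the contributions of the eigenvalues $0$ and $-s$. All these variables are independent of each other, of $H$ and of $\dot s$.

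The conditional mean of (12) given $H$ is $\partial_s\log|\Psi|$. Put $q(s)=1+\mathbb E_s\sum_j[(s-s_j)^{-2}+(s+s_j)^{-2}]$. Expanding $\Psi$ in the variable $s$ and integrating out the others gives

$$\mathbb E_s\ddot s=\frac{\rho'}{2\rho},\qquad q(s)+\frac{\nu+\frac12}{s^2}=-\mathbb E_s\,\partial_s^2\log|\Psi|=\frac1\rho\sum_{k<N}(\psi_k'^2-\psi_k\psi_k''). \tag{13}$$

The determinantal variance bound shows that $\operatorname{Var}_s(\ddot s-\Gamma/s)\le Cq(s)$.

At a soft edge, Lemma 3.1 now gives $\operatorname{Var}_s\ddot s=o(Q)$ uniformly on $J(y(-R))$. The mean of $\ddot s$ points inward, so the outward part of $\ddot s$ has expectation $o(\sqrt Q)$. Also, $\int_{J(y(-R))}\sqrt Q\rho=O(1/\sigma)$.

At a hard edge, the bounds on $g_k$ and (13) give $q=O(N)$ and $\mathbb E_s(\ddot s-\Gamma/s)=O(Ns)$. The term $\Gamma/s$ points inward, so the outward part of $\ddot s$ has expectation $O(\sqrt N)=o(\kappa)$.

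In both cases, $T\,\mathbb E[X''_+;X>-R]\to0$. The number of local minima above $-R$ is at most

$$\liminf_{h\to0}\frac T{2h}\int_{\mathbb T}\mathbf 1\{|X'|<h,\ X>-R\}\,X''_+\,dt.$$

Since $X'$ is independent of $(X,X'')$, Fatou's lemma finishes the proof. ∎

We record one more estimate. Call an interval a *fast passage* if it has length at most $\eta/T$, and $X$ stays in $[-R,\infty)$ and varies by at least $h$ on it. On such an interval, $T\int|X'|\mathbf 1\{|X'|>h/(2\eta)\}\,dt\ge h/2$. As $X'$ is independent of $X$, the expected maximal number of disjoint fast passages in an arc $I$ is eventually at most

$$C\,|I|\,h^{-1}\exp\big(CR-h^2/(4\eta^2)\big). \tag{14}$$

## 4. The Law of the Frame Bounds

### 4.1 Two frequencies

Let $W^\tau=e^{-\tau}W+\sqrt{1-e^{-2\tau}}\,\widetilde W$, where $\widetilde W$ is an independent copy of the weights $W=(W_k)$. Let $H^\tau$ be the process (3) built from $W^\tau$.

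We compare $H_1=H(t)$ with $H_2=H^\tau(t')$ and write $\Delta$ for the distance of $t$ and $t'$ in $\mathbb T$. For each of the two matrices we choose an edge, not necessarily the same one. We denote the associated quantities by $X_i,\kappa_i,T_i$, and the extreme left singular vector by $u_i$. Let

$$\mathcal E=\{0<X_1<1,\ 0<X_2<1\}.$$

A quantity is called *negligible* if it is $o(1/(T_1T_2))$.

**Lemma 4.1.** *Let $\varphi\ge0$ be bounded and vanish on $(-\infty,0]$. Up to a negligible term, uniformly in $t,t',\tau$,*

$$\mathbb E\,\varphi(X_1)\varphi(X_2)\le\mathbb E\varphi(X_1)\,\mathbb E\varphi(X_2)+C\prod_{i=1,2}\big[T_i(1+T_i^2\Delta^2+\kappa_i^2\tau)\big]^{-1/2}. \tag{15}$$

*Proof.* Replace $\varphi(X_i)$ by the corresponding sum over all singular values. This increases the left side. By the bound on the two-point intensity, it changes each mean by $O(T_i^{-2})$. By Lemma 2.3 and Cauchy–Schwarz, it then suffices to bound the covariance when the two edges coincide.

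That covariance is $\sum_{n\ge1}r^{2n}w_n$, where $r=e^{-\tau}r(t-t')$,

$$w_n=\sum_{j<N\le j+n}\langle\psi_j,f\psi_{j+n}\rangle^2,$$

and $f$ is bounded and supported in $J(y)$. We have $\sum_nw_n\le C\int_{J(y)}\rho\le C/T$. For $n\le\kappa^2/16$, Lemma 3.2(2) gives $w_n\le C/(T\kappa^2)$. For larger $n$ we use $nr^{2n}\le r^2/(1-r^2)$. Hence the covariance is at most

$$\frac CT\min\Big(1,\frac{r^2}{\kappa^2(1-r^2)}\Big).$$

By (4), $\kappa^2(r^{-2}-1)\ge c(T^2\Delta^2+\kappa^2\tau)$. ∎

The next lemma is the key to short kernels. At separated frequencies, the velocities decouple even on the rare event $\mathcal E$, and either the matrices or their singular vectors decorrelate.

**Lemma 4.2.** *Fix $\Delta_0>0$ and bounded Lipschitz functions $\varphi,\chi$, with $\varphi$ supported in $(0,1)$. Put $\bar\chi=\mathbb E\chi(X')$. Uniformly in $\Delta\ge\Delta_0$ and $\tau\ge0$, the following two quantities are negligible:*

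$$\mathbb E\big[\varphi(X_1)\varphi(X_2)\big(\chi(X_1')\chi(X_2')-\bar\chi^2\big)\big],\qquad|r(t-t')|\;\mathbb E\big[\mathbf 1_{\mathcal E}|\langle u_1,u_2\rangle|\big].$$

*Proof.* By (15), $\mathbb P(\mathcal E)=O(1/(T_1T_2))$. Let $m=\lceil\log^2(NK)\rceil$, so that $e^{-cm}$ is negligible for every $c>0$. By symmetry, in the first quantity it suffices to treat the factor $(\chi(X_1')-\bar\chi)\tilde\chi(X_2')$ for a bounded Lipschitz function $\tilde\chi$.

*Case 1: $K\ge m$.* All correlations between $(H_1,\dot H_1)$ and $(H_2,\dot H_2)$ are $O(1/K)$. So is $r(t-t')$, which settles the second quantity.

Gaussian regression gives $\dot H_1=\sqrt{1-a^2}\,G+aG'$ with $a=O(1/K)$. Here $G$ is Ginibre and independent of $(H_1,H_2,\dot H_2)$, and $G'$ is Ginibre and independent of $H_1$. Outside an event of probability $e^{-cm}$, the velocity $X_1'$ is therefore within $O(\sqrt m/K)=o(1)$ of a $\mathcal N(0,\frac12)$ variable that is independent of $(X_1,X_2,X_2')$. This settles the first quantity.

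*Case 2: $K<m$.* Now $N\to\infty$ and $m\asymp\log^2N$. By (4), the correlation $r$ of $H_1$ and $H_2$ satisfies $|r|\le1-c$. Put $w=m^{-2}$. We proceed in three steps.

*Many singular values lie near the edge.* Let $J_0$ be the interval of points on the inner side of the edge of $H_1$, at distance between $w$ and $(1+c_0)w$ from it. On $J_0$, each of $s^2-x_+$, $s^2-x_-$ and $s^2$ is constant up to a factor $1+O(c_0)$. For a small constant $c_0$, there is thus a number $D\ge cw\sqrt N$ with $|Q+D|\le D/4$ on $J_0$.

Choose $3m$ smooth unit vectors $f$ with disjoint supports in $J_0$ and $\|f''\|\le C(m/w)^2\le D/4$. Then $\|(\mathcal H+D)f\|\le D/2$, so $\|(1-\Pi)f\|\le\frac12$. Summing $\|\Pi f\|^2$ gives $\int_{J_0}\rho\ge2m$. By Chernoff's bound, $J_0$ contains at least $m$ singular values, except with probability $e^{-m/4}$.

On $\mathcal E$, the extreme singular value is within $o(w)$ of the edge. At a soft edge this follows from (10) and $\Phi\ge\frac43(\ell\delta)^{3/2}$, and at a hard edge from $Ny^2\to0$. We may therefore restrict to the event $\mathcal G$ that the $m$ outermost singular values of $H_1$ lie in an interval of length $3w$.

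*Their singular vectors can be mixed.* Let $\Sigma$ be the diagonal matrix of these $m$ values, and let $U,V$ contain their singular vectors. For an independent Haar unitary $\Omega$ of size $m$, put

$$\widetilde H_1=H_1+U(\Omega\Sigma\Omega^*-\Sigma)V^*.$$

Then $\widetilde H_1$ is Ginibre and has the same singular values as $H_1$. On $\mathcal G$ we have $\|\widetilde H_1-H_1\|_F\le6m^{-3/2}$.

Let $p$ be the density of $(H_1,H_2)$ with respect to an independent Ginibre pair. Under the independent law, replacing $H_1$ by $\widetilde H_1$ preserves expectations. Under the true law, it therefore preserves them after multiplication by

$$\frac{p(\widetilde H_1,H_2)}{p(H_1,H_2)}=\exp\Big(\frac{2r\operatorname{Re}\langle\widetilde H_1-H_1,H_2\rangle}{1-r^2}\Big)=e^{a\zeta-a^2/2},\qquad a^2=\frac{2r^2\|\widetilde H_1-H_1\|_F^2}{1-r^2}.$$

Here $\zeta$ is standard normal given $(H_1,\Omega)$. On $\mathcal G$, the ratio is $1+o(1)$ when $|\zeta|\le\sqrt m$, and the complementary event contributes $O(e^{-cm})$. So for bounded functions supported on $\mathcal E\cap\mathcal G$, the replacement changes expectations only negligibly.

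*Mixing randomizes the velocity.* Write each $\dot H_i$ as a linear combination of $H_1$ and $H_2$ plus a residual that is independent of $(H_1,H_2)$. The coefficients are bounded. Carry out the replacement with the residuals held fixed.

Then $X_1$, $X_2$ and $u_2$ are unchanged, and $X_2'$ changes by $o(1)$. The extreme singular vectors of $\widetilde H_1$ are $Uz$ and $Vz$, where $z$ is independent and uniform on the unit sphere of $\mathbb C^m$. Since $\mathbb E_z|\langle Uz,u_2\rangle|\le m^{-1/2}$, the second quantity is negligible.

The new value of $X_1'$ is $\pm\operatorname{Re}z^*\Xi z+o(1)$, where $\Xi=U^*\dot H_1V$ is an $m\times m$ Ginibre matrix. The function $\Xi\mapsto\mathbb E_z\chi(\pm\operatorname{Re}z^*\Xi z)$ has mean $\bar\chi$. Its Lipschitz constant is $O(m^{-1/2})$, because $\mathbb E_z\|\Xi z\|^2=\|\Xi\|_F^2/m$. By Gaussian concentration, it is within any fixed $\varepsilon$ of $\bar\chi$, except with probability $2e^{-c\varepsilon^2m}$. So the first quantity is negligible as well. ∎

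**Lemma 4.3.** *Fix $\tau_0>0$ and two arcs $I,I'$, with disjoint interiors if the two edges coincide. Uniformly in $\tau\le\tau_0/\max(\kappa_1,\kappa_2)^2$,*

$$T_1T_2\int_I\int_{I'}|r(t-t')|\;\mathbb E\big[\mathbf 1_{\mathcal E}|\langle u_1,u_2\rangle|\big]\,dt'\,dt\to0.$$

*Proof.* Lemma 4.2 handles the pairs with $\Delta\ge\Delta_0$. For the others, we bound the integrand by $\mathbb P(\mathcal E)$ and use (15). The product of the means contributes $O(\Delta_0)$, which is arbitrarily small. The last term contributes at most

$$C\sqrt{T_1T_2}\int_I\int_{I'}\frac{dt'\,dt}{(1+T_1\Delta)(1+T_2\Delta)}.$$

For equal edges and disjoint arcs, this is $O(T^{-1}\log T)$. It also tends to zero if $T_1/T_2$ tends to $0$ or $\infty$.

There remains the case of different edges with $T_1\asymp T_2$. The pairs with $\Delta>\eta/T_1$ contribute $O(1/\eta)$. So it suffices to show that $\mathbb P(\mathcal E)=o(1/T_1)$ for $\Delta\le\eta/T_1$ and fixed $\eta$.

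For such pairs, the correlation of $H_1$ and $H_2$ is $\pm(1-O(\kappa_1^{-2}))$. Hence $H_1$ is joined to $\pm H_2$ by a path $H_1\cos\theta+G\sin\theta$ of length $O(1/\kappa_1)$, with an independent Ginibre matrix $G$. At each point of the path, position and velocity are independent Ginibre matrices.

Follow the rescaled singular value at the second edge along this path. On $\mathcal E$, there are two possibilities. It may start above $-R$, and together with $X_1>0$ this has probability $O_R(T_1^{-2})$ by the two-point intensity bound. Otherwise it makes a fast passage from $-R$ to $0$. By the computation behind (14), this has probability at most $Ce^{CR-cR^2}/T_1$. Now let $R\to\infty$. ∎

### 4.2 One short arc

For an arc $I$, we define a smoothed indicator of $\{\max_IX\le0\}$ and a smoothed count of upcrossings:

$$F_I=\exp\Big(-\beta T\int_I\min(X_+,1)\,dt\Big),\qquad Z_I=T\int_I\varphi(X)\chi(X')\,dt.$$

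The next lemma expresses that upcrossings do not come in clusters.

**Lemma 4.4.** *Let $\varepsilon>0$. There are $\beta>0$ and bounded Lipschitz functions $\varphi,\chi\ge0$, with $\varphi$ supported in $(0,1)$, such that the following holds. For each sufficiently large fixed $n$ and $|I|=1/n$, the quantities*

$$|\mathbb EZ_I-\lambda/n|,\qquad\mathbb E|1-F_I-Z_I|,\qquad\mathbb E\big|F_I-\mathbf 1\{\max\nolimits_IX\le0\}\big|$$

*are eventually at most $\varepsilon/n$.*

*Proof.* We first take $\chi(v)=v_+$. Truncating it at a large value at the end changes $Z_I$ in $L^1$ by an arbitrarily small multiple of $1/n$.

Let $\varphi$ be a Lipschitz probability density on $[2a,3a]$, with $a$ small. Lemma 3.2(1) and the two-point intensity bound give $n\,\mathbb EZ_I=\lambda+O(a)+o(1)$. By the area formula, $Z_I=\int\varphi(x)Z^x\,dx$, where $Z^x$ counts the upcrossings of $x$ in $I$.

Let $0<2\eta<\eta'$. Call an upcrossing of $x$ at $t$ *regular* if

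* there is no further upcrossing of $x$ in $(t,t+\eta'/T]$, and
* the interval $[t,t+\eta/T]$ lies in $I$, and $X>a$ on it.

Let $Y^x$ count the regular upcrossings in $I$. If $Y^x\ge1$, then $F_I\le e^{-\beta a\eta}$. Hence

$$(Z^x-1+F_I)_+\le(Z^x-Y^x)+Y^x(Y^x-1)+e^{-\beta a\eta}Z^x.$$

We first bound the number of irregular upcrossings. If the first condition fails, then before the next upcrossing, $X$ has a local minimum above $-R$ or makes a fast passage from $0$ to $-R$. If only the second fails, then $t$ is within $\eta/T$ of the end of $I$, or $X$ makes a fast passage from $2a$ to $a$. Different upcrossings give different minima and disjoint passages. By Lemma 3.2(3), (14) and stationarity,

$$n\,\mathbb E\int\varphi(x)(Z^x-Y^x)\,dx\le Ce^{CR-R^2/(4\eta'^2)}+Ca^{-1}e^{-a^2/(4\eta^2)}+o(1).$$

Next, $Y^x(Y^x-1)$ is at most $(T/\eta)^2$ times the measure of the pairs in $I^2$ with $\Delta\ge\eta'/(2T)$ at which $X$ is positive twice. By (15), its expectation is at most $C\eta^{-2}\big(n^{-2}+(n\eta')^{-1}\big)$.

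Choose $a,\eta,\beta,\eta',R,n$ in this order. Then $n\,\mathbb E(Z_I-1+F_I)_+$ is as small as we wish. On the other hand, $1-F_I\le\mathbf 1\{\max_IX>0\}$, and this indicator has mean at most $\lambda/n+o(1)$ by Proposition 2.2. So the means of $Z_I$, $1-F_I$ and the indicator agree up to an arbitrarily small multiple of $1/n$. Together with the two one-sided comparisons, this gives the $L^1$ bounds. ∎

### 4.3 The whole circle

To state the result for all levels at once, put

$$\Lambda_-(s)=\sup_{u\le s}\Lambda(u),\qquad\Lambda_+(s)=\sup_{u\ge s}\Lambda(u).$$

In the respective tails $\rho$ is monotone, and these functions are simply $\Lambda$. We can now state the main result.

**Theorem 4.5.** *Let the kernels be complex Gaussian, with $M\ge N$ and $K\ge2$. As $NK\to\infty$, with $M$ varying arbitrarily,*

$$\sup_{s,s'>0}\Big|\,\mathbb P\big(\sqrt{MA}\ge s,\ \sqrt{MB}\le s'\big)-e^{-\Lambda_-(s)-\Lambda_+(s')}\Big|\longrightarrow0.$$

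*Proof.* Fix $\lambda_-,\lambda_+>0$, and let $X^-,X^+$ be the processes of Section 3.2 at the lower and upper edge. We show that for an arc $I_0$ of length $1$ or $\frac12$,

$$\mathbb P\big(X^-\le0\text{ and }X^+\le0\text{ on }I_0\big)\to e^{-|I_0|(\lambda_-+\lambda_+)}. \tag{16}$$

Both terms in the theorem are monotone in $s$ and $s'$, and $\lambda_\pm$ are arbitrary. So the case $|I_0|=1$ implies the theorem. The other case is used in Section 5.

Fix $\varepsilon>0$ and apply Lemma 4.4 at both edges, with a large even $n$. Divide $I_0$ into arcs of length $1/n$. List the variables $F_I$ for both edges, beginning with the edge that has the larger $\kappa$. Let $F=F_I$ be one of them, and let $\widetilde F$ be the product of all later ones. We claim that

$$\limsup|\operatorname{Cov}(F,\widetilde F)|\le2\varepsilon/n. \tag{17}$$

Let $\kappa$ be the scale of $F$ and put $\tau=\tau_0/\kappa^2$ for a fixed $\tau_0$. Write $P_\tau F=\mathbb E[F(W^\tau)\mid W]$. In real standard Gaussian coordinates, the Ornstein–Uhlenbeck interpolation formula for Lipschitz functions [9] reads

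$$\operatorname{Cov}(F,\widetilde F)=\operatorname{Cov}(P_\tau F,\widetilde F)+\int_0^\tau e^{-\tau'}\,\mathbb E\big\langle\nabla F(W),\nabla\widetilde F(W^{\tau'})\big\rangle\,d\tau'.$$

The differential of a singular value is $\operatorname{Re}u^*(dH)v$. Hence

$$|\langle\nabla X_1,\nabla X_2\rangle|\le\kappa_1\kappa_2\,|r(t-t')|\,|\langle u_1,u_2\rangle|.$$

By our ordering, $\tau\kappa_1\kappa_2\le\tau_0$. The chain rule and Lemma 4.3 therefore show that the integral tends to zero.

For the first term, $0\le\widetilde F\le1$ and Lemma 4.4 give

$$|\operatorname{Cov}(P_\tau F,\widetilde F)|\le\mathbb E|P_\tau F-\mathbb EF|\le2\varepsilon/n+\operatorname{Var}(P_\tau Z_I)^{1/2}.$$

The variance equals $\operatorname{Cov}(Z_I(W),Z_I(W^{2\tau}))$, which is a double integral over $I^2$. By Lemmas 4.1 and 4.2, the pairs with $\Delta\ge\Delta_0$ contribute at most $o(1)$. By (15), the other pairs contribute at most

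$$C\Delta_0+CT\int_0^\infty\frac{d\Delta}{T^2\Delta^2+\tau_0}\le C(\Delta_0+\tau_0^{-1/2}).$$

Letting $\Delta_0\to0$ and $\tau_0\to\infty$ proves (17).

There are at most $2n$ factors, so telescoping gives $|\mathbb E\prod F_I-\prod\mathbb EF_I|\le4\varepsilon+o(1)$. By Lemma 4.4, $\mathbb EF_I=1-(\lambda_\pm+O(\varepsilon))/n$, and $\prod F_I$ is within $2\varepsilon$ in $L^1$ of the indicator of the event in (16). Let $n\to\infty$ and then $\varepsilon\to0$. ∎

The classical extreme-value laws now follow by evaluating $\Lambda$.

**Corollary 4.6.** *Under the assumptions of Theorem 4.5, $A$ and $B$ are asymptotically independent. Let $y_\pm$ be the levels of Section 3.2 for $\lambda=1$, and let $\xi$ be a standard exponential variable.*

1. *The variable $2\sqrt{Q(y_+)}\,(\sqrt{MB}-y_+)$ converges in law to the standard Gumbel distribution. If $\nu\to\infty$, so does $2\sqrt{Q(y_-)}\,(y_--\sqrt{MA})$. In both cases $\Phi(y_\pm)\sim\log(K\ell)$.*
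2. *If $\nu$ is fixed, then*
$$\sqrt{\frac{\pi(K^2-1)}3}\;\frac1{\nu!}\binom M{\nu+1}(MA)^{\nu+1/2}\ \Longrightarrow\ \xi .$$
3. *If $M=N$ and $\log K=o(N)$, then*
$$\frac{B/A}{(K^2-1)N^3}\ \Longrightarrow\ \frac{4\pi}{3\,\xi^2}.$$

*Proof.* Part (1) follows from Lemma 3.2(1) and (10), and part (2) from (11). In part (3), (10) gives $\delta(y_+)=o(\sqrt N)$, so $B\to4$ in probability. Now use part (2) with $\nu=0$. ∎

For a dense square layer, which is the case $K=1$, the ratio $B/A$ has order $N^2$ [10]. A second tap thus costs a full factor of $N$. The loss comes from rare frequencies at which $H(t)$ is almost singular. It is invisible in the mean and variance of the aliasing terms.

## 5. Generalizations to Real Kernels

For real weights, Lemma 2.1 remains valid, but $H$ is no longer stationary. Its singular values are even in $t$, so only $t\in[0,\frac12]$ matters. We measure the distance to the two endpoints by

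$$x(t)=K\operatorname{dist}\big(t,\{0,\tfrac12\}\big).$$

### 5.1 Fixed width and long kernels

**Theorem 5.1.** *Let the kernels be real Gaussian, fix $M>N$, and let $K\to\infty$. Then the conclusion of Theorem 4.5 holds with $\Lambda_\pm/2$ in place of $\Lambda_\pm$.*

*Proof.* We couple the real model with the complex one. Let $\mathcal W$ be a matrix of independent complex white noises on $(-\frac12,\frac12)$, and put

$$W_k^{\mathbb C}=\int_{-1/2}^{1/2}e^{2\pi iku}\,d\mathcal W(u),\qquad W_k^{\mathbb R}=2\operatorname{Re}\int_0^{1/2}e^{2\pi iku}\,d\mathcal W(u).$$

These families have i.i.d. standard complex and real Gaussian entries, respectively. For $t\in(0,\frac12)$, each entry of $H^{\mathbb R}(t)-H^{\mathbb C}(t)$ has variance

$$2K\int_{-1/2}^0r(t-u)^2\,du\le C/x(t).$$

The same bound holds for its derivative with respect to $x$. Apply the Sobolev inequality and Gaussian tail bounds on unit intervals of $x$, and apply Proposition 2.2 on dyadic intervals of $x$. This gives

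$$\|H^{\mathbb R}-H^{\mathbb C}\|\le x^{-0.4}\quad\text{and}\quad s_{\min}(H^{\mathbb C})\ge x^{-1.1/(2\nu+1)}\qquad\text{for all }x\ge x_0,$$

with probability tending to one as $x_0\to\infty$, uniformly in $K$.

Fix $\lambda_\pm$. The critical levels satisfy $y_-\asymp K^{-1/(2\nu+1)}$ and $y_+^2\sim\log K$. Since $\nu\ge1$, both scales $\kappa$ are $O(K^{1/3})$. We distinguish three ranges.

* For $x\le x_0$, each process converges in law, up to a phase, to $\int_0^1e^{-2\pi ixv}\,d\mathcal B(v)$ with a real or complex Brownian matrix $\mathcal B$. Almost surely, this limit has full rank on all of $[0,x_0]$. So neither level is reached, with probability tending to one.
* For $x_0\le x\le K^{0.9}$, both processes have $s_{\min}\ge\frac12K^{-0.99/(2\nu+1)}\gg y_-$, because $1.1/(2\nu+1)<0.4$. By Proposition 2.2, both have $s_{\max}\le\sqrt{0.95\log K}+1<y_+$ with probability tending to one.
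* For $x\ge K^{0.9}$, the processes differ by at most $K^{-0.36}=o(1/\kappa)$. By Lemma 3.2(1), shifting a level by this amount changes $\lambda_\pm$ by $o(1)$.

The claim now follows from (16) with $I_0=[0,\frac12]$. ∎

In the undecimated single-channel setting of [2], we have $N=1$ and $K=L_K$. For a fixed number $M\ge2$ of filters, the theorem gives the limit law of the condition number:

$$\frac{B/A}{K^{2/(2M-1)}\log K}\ \Longrightarrow\ \Big(\frac{\sqrt{\pi/12}}{(M-1)!\;\xi}\Big)^{2/(2M-1)}.$$

### 5.2 Wide layers and the logarithmic scaling law

We use two known results.

* *Spectral edges* [17, Thm. 2.10]. Let an $M\times N$ matrix have independent centered complex entries of variance one, with uniformly bounded moments of every order. If $N/M\to\gamma\in(0,1)$, then its extreme singular values, divided by $\sqrt M$, tend to $1\pm\sqrt\gamma$ in probability. The cases $\gamma=0$ and $\gamma=1$ follow by adding or deleting rows and columns.
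* *Gaussian approximation* [18], in the coupling form given by Strassen's theorem. Consider a sum of independent centered vectors of norm at most $b$, in a fixed dimension. It can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $h$ with probability at most $Ce^{-ch/b}$.

For $\gamma\in[0,1]$, put $\gamma_\pm=(1\pm\sqrt\gamma)^2$. For $z\ge\gamma_+$ and for $0<z\le\gamma_-$, respectively, define

$$\Phi_\gamma(z)=\Big|\int_{\gamma_\pm}^z\frac{\sqrt{(u-\gamma_+)(u-\gamma_-)}}u\,du\Big|.$$

**Theorem 5.2.** *Let the weights be real and centered, either Gaussian or uniform. Suppose that $M\to\infty$, $N/M\to\gamma$ and $(\log K)/M\to\alpha<\infty$. Then $A$ and $B$ converge in probability to the solutions $z\le\gamma_-$ and $z\ge\gamma_+$ of*

$$\Phi_\gamma(z)=\alpha,$$

*where the limit of $A$ is $0$ if $\gamma=1$. If $\alpha=\infty$, then $A\to0$ and $B\to\infty$ in probability.*

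*Proof.* At each frequency, the entries of $H(t)$ are i.i.d. with uniformly bounded moments. A uniform variable is a Lipschitz image of a Gaussian one, so Gaussian concentration applies to the singular values in both models. Combined with the result on spectral edges, it gives, uniformly in $t$,

$$\mathbb P\Big(\big|s_{\max}(H(t))-\sqrt{M\gamma_+}\big|+\big|s_{\min}(H(t))-\sqrt{M\gamma_-}\big|>\varepsilon\sqrt M\Big)\le e^{-c_\varepsilon M} \tag{18}$$

for every $\varepsilon>0$ and large $M$. In particular, $A\to0$ if $\gamma=1$.

By Bernstein's inequality, $H(t)$ is within $CM^{-1}\max\|H\|$ of its value at the nearest of $KM$ equispaced frequencies. If $\alpha=0$, a union bound with (18) over this grid proves the theorem.

Now let $\alpha>0$, so that $K\ge e^{cM}$. Fix $z>0$ outside $[\gamma_-,\gamma_+]$. Let $p(s)$ be the probability that the corresponding extreme singular value of a Ginibre matrix lies beyond $s$. For $s=\sqrt{Mz}+O(1)$, Lemma 3.1 and the two-point intensity bound give

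$$p(s)\sim\frac{\rho(s)}{2\sqrt{Q(s)}}=e^{-M\Phi_\gamma(z)+o(M)}.$$

Moreover, changing $s$ by $o(M^{-1/2})$ changes $p(s)$ by a factor $1+o(1)$.

We apply the Gaussian approximation to each entry of $H$, at one or two frequencies, with $b=O(K^{-1/2})$ and $h=K^{-1/4}$. This replaces the matrices by Gaussian ones with the same covariance. The error is at most $MK^{-1/4}$, except with probability $CM^2e^{-cK^{1/4}}$.

Suppose $\Phi_\gamma(z)>\alpha$. The $O(M^4)$ grid points with $x(t)\le M^3$ are handled by (18). At the other grid points, the entries satisfy $\mathbb EH_{ij}(t)^2=r(2t)=O(M^{-3})$. So $H(t)$ can be coupled to within distance one of a Ginibre matrix, except with probability $e^{-M^2}$. A union bound shows that, with probability tending to one, no singular value on the grid lies beyond $\sqrt{Mz}$.

Suppose $\Phi_\gamma(z)<\alpha$. At the frequencies $k/K$ with $0<k<K/2$, the matrices $H(k/K)$ have exactly the covariance of independent Ginibre matrices. Let $Y$ count those whose extreme singular value lies beyond $\sqrt{Mz}$. The couplings give

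$$\mathbb EY\sim\tfrac K2\,p(\sqrt{Mz})\to\infty,\qquad\mathbb E\,Y(Y-1)\le(1+o(1))(\mathbb EY)^2.$$

By Chebyshev's inequality, $Y\ge1$ with probability tending to one. ∎

For $\gamma=0$, which includes a single input channel with fixed stride, the limits are the two roots of

$$z-1-\log z=\alpha.$$

The condition number is then asymptotically a function of $(\log K)/M$. This is the scaling law proposed in [2]. More generally, a wide random layer is asymptotically tight if and only if $C_{\rm in}d=o(M)$ and $\log(L_K/d)=o(M)$.

## 6. Discussion and Outlook

For complex Gaussian kernels, the question about the statistics of the frame bounds in [1] is answered asymptotically by the single function (5). The same function gives guarantees for finite layers through Proposition 2.2. It also separates the roles of the design parameters. Channels and stride determine the density $\rho$, while the kernel size enters only through the factor $\sqrt{K^2-1}$.

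For real kernels our results are less complete. We have proved the fluctuation law for Gaussian weights at fixed width $M>N$, and only the limiting values when the width grows. We expect the law with $\Lambda/2$ to hold for wide real layers as well. A proof would need tail estimates across the transition from real to complex matrices near $t=0$ and $t=\frac12$.

We have also assumed that the stride divides the kernel size, and we have not obtained a rate of convergence. Finally, for 2D kernels the frequency runs over a torus, and crossings would have to be replaced by critical points. Whether the independence argument of Section 4 carries over to that setting is open.
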